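# Minimax uniform rates in single index regression for locally stationary functional time series with an unknown index

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax rate, in the uniform norm, for a time-varying single index regression function with a functional covariate. The index is unknown and may range over an infinite-dimensional set. The link has any smoothness $\beta>1/2$, and the mixing coefficients may decay at any polynomial rate. The upper and lower bounds agree up to constants and show three regimes, governed by local features of the link, by the index, and by gaps in the design. We also find the sharp mixing condition under which the Nadaraya-Watson (NW) estimator has its usual uniform rate.

**Keywords:** convergence rates; minimax lower bound; kernel regression; functional time series; locally stationary process; single index model

**Mathematics Subject Classification:** 62G08, 62G20, 62M10, 62R10

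## 1. Introduction

Nonparametric regression on a random curve converges slowly, because small balls of a function space carry little probability [9]. Single index models avoid this by letting the response depend on one projection of the curve. For independent data, the authors of [3] obtained a polynomial mean square rate with an unknown index, and the authors of [2] estimated the index under a Gaussian design.

Local and uniform losses with an unknown index have been studied in finite dimension. The authors of [10] treated the uniform norm in Gaussian white noise. The authors of [14] treated pointwise and $L_r$ losses for independent planar covariates, and [15] concerns densities.

Local stationarity [5] allows the law of a time series to drift. Kernel regression in this framework was developed in [21] for vectors and in [13] for curves. Related results for dependent data appear in [8, 16, 19]. Our starting point is Theorem 3.1 of Agua and Bouzebda [1]. For the single index NW estimator, it states the uniform rate
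$$\sqrt{\log T/(Th\phi(h))}+h^{2\wedge\beta},$$
where $\phi$ is a small-ball function. That estimator has to be supplied with the index, and the proof assumes polynomial covering numbers for the index set. The result requires $\alpha(k)\lesssim k^{-\gamma}$ with $\gamma>3$, and it excludes the ends of the time interval.

### 1.1. Paper contribution

Let the index set have metric entropy of order $\delta^{-\nu}$, and write $\nu=0$ when its covering numbers are polynomial. For $\beta>1/2$, $\nu\ge0$ and $\gamma>0$, we prove that the minimax uniform rate with an unknown index is
$$
\rho_T=\begin{cases}(\log T/T)^{\frac{\beta}{2\beta+2}}+T^{-\frac{\beta\gamma}{\gamma+1}},&\nu=0,\\[1mm]
T^{-\frac{\beta}{2\beta+2+\nu}}+T^{-\frac1{2+\nu}}+T^{-\frac{\beta\gamma}{\gamma+1}},&\nu>0.\end{cases}\tag{1.1}
$$
We use strong mixing for $\nu=0$ and absolute regularity for $\nu>0$. No monotonicity or nondegeneracy of the link is assumed. To our knowledge, the rate for $\nu>0$ is new even without its mixing term.

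We also show that the rate of [1] holds on the whole time interval under the mixing condition $Th^{1+1/\gamma}\to\infty$, and that this condition is sharp. For Lipschitz links and the optimal bandwidth, it lowers the requirement from $\gamma>6$ to $\gamma\ge1/3$.

Several ingredients are borrowed. Treating the noise separately from the design is common [4, 6], and one-sided Paley-Zygmund bounds belong to the small-ball method [17]. The recursion (A.1) is a familiar renormalization device from percolation. Estimation through linear tests follows [7, 12]. Our contrast between two indices plays the role of the auxiliary estimators of [10, 14]. Choosing a scale from a local derivative is in the spirit of [11].

### 1.2. Paper organization

Section 2 describes the setting, Section 3 states the results, and Section 4 lists what remains open. The proofs are in Appendix-A and the auxiliary lemmas are in Appendix-B.

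### 1.3. Notations

The letters $c,C$ denote positive constants that do not depend on $T$, and $T$ is always large. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. For $G\subset\{1,\dots,T\}$, let $A_G=\mathbb 1_G/|G|$, so that $A_G\cdot y$ is the average of $y\in\mathbb R^T$ over $G$.

## 2. Settings

### 2.1. Model

Let $\mathcal H$ be a separable Hilbert space, and let $\Theta,S\subset\mathcal H$ with $S$ bounded. Suppressing the second subscript of the triangular array, we observe
$$Y_t=m(t/T,\langle\theta_0,X_t\rangle)+\varepsilon_t,\qquad t=1,\dots,T,\quad\theta_0\in\Theta.\tag{2.1}$$
Given $\mathbf X=(X_1,\dots,X_T)$, the errors are independent and centered, with variances at most $\sigma^2$. This includes the heteroscedastic errors of [1].

The link belongs to the Hölder class $\mathcal G(\beta,L)$ on $[0,1]\times\mathbb R$. Thus its partial derivatives of orders $0$ to $\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $L$. We put
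$$f_0(u,x)=m(u,\langle\theta_0,x\rangle),\qquad\mu_t=f_0(t/T,X_t),\qquad\|f\|_S=\sup_{u\in[0,1],\,x\in S}|f(u,x)|.$$
For $0<r\le1$, let $Y_t^{(r)}$ be $Y_t$ clipped to $[-L-1/r,L+1/r]$.

### 2.2. Local stationarity

Let $d_\theta(x,y)=|\langle\theta,x-y\rangle|$. In [1], the array is locally stationary if there are strictly stationary processes $X^{(u)}$ with
$$d_\theta(X_t,X_t^{(u)})\le(|t/T-u|+1/T)\,U_t^{(u)},\qquad\mathbb E(U_t^{(u)})^\rho\le C.$$
Our assumptions concern the array itself. Small-ball bounds pass to it from its stationary approximations, since
$$\mathbb P\big(d_\theta(x,X_t)\le h/4\big)\ge\mathbb P\big(d_\theta(x,X_t^{(t/T)})\le h/8\big)-C(Th)^{-\rho}.\tag{2.2}$$
Our lower bounds use a strictly stationary design, which is in particular locally stationary.

### 2.3. Mixing condition

Let $\alpha(k)$ and $\beta_{\rm mix}(k)$ be the strong mixing and absolute regularity coefficients between $\sigma(X_j:j\le t)$ and $\sigma(X_j:j\ge t+k)$, maximized over $t$ and $T$. For some $A,\gamma>0$, we use one of the following conditions. The second implies the first.

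(E1) $\alpha(k)\le Ak^{-\gamma}$.

(E2) $\beta_{\rm mix}(k)\le Ak^{-\gamma}$.

## 3. Main results

### 3.1. Kernel estimation for regression functions

Let $h\to0$ and $a_T=\sqrt{\log T/(Th\phi(h))}$. The clipped NW estimator is
$$\hat m_\theta(u,x)=\frac{\sum_tK_1\big(\frac{u-t/T}h\big)K_2\big(\frac{d_\theta(x,X_t)}h\big)Y_t^{(a_T)}}{\sum_tK_1\big(\frac{u-t/T}h\big)K_2\big(\frac{d_\theta(x,X_t)}h\big)}.\tag{3.1}$$

**Assumption 3.1.** (Model and kernel assumptions)

(M1) For $\delta\le1$, the set $\Theta$ is covered by $(C/\delta)^C$ balls of $\mathcal H$ of radius $\delta$. Moreover, $\mathbb E\|X_t\|\le C$.

(M2) For $\theta\in\Theta$, $x\in S$ and $t\ne t'$,
$$\mathbb P(d_\theta(x,X_t)\le h/4)\ge c\phi(h),\qquad\mathbb P(d_\theta(x,X_t)\le h,\ d_\theta(x,X_{t'})\le h)\le C\phi(h)^2.$$

(KB) The kernels are nonnegative. The kernel $K_1$ is Lipschitz and compactly supported, with $K_1(0)>0$. The kernel $K_2$ is Lipschitz on $[0,\infty)$, positive on $[0,1)$ and zero on $[1,\infty)$.

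### 3.2. Uniform convergence rates for kernel estimators

Mixing enters the upper bounds only through the following result.

**Proposition 3.1.** *Fix $\kappa\ge1$ and $c_0,K>0$. Let $\mathcal B$ be a family of at most $N$ Borel subsets of $\mathcal H$ such that*
$$\mathbb P(X_t\in B)\ge p_B,\qquad\mathbb P(X_t\in B,X_{t'}\in B)\le\kappa p_B^2\quad(t\ne t').$$
*Let $q,n\le T$ be integers with $q\ge T^{c_0}$ and $qp_B\ge1$ for all $B$. There is $C=C(A,\gamma,\kappa,c_0,K)$ with the following properties.*

*(i) Assume (E1), $N\le T^K$ and $n\ge Cq\log T$. With probability at least $1-CTn^{-1-\gamma}$, every run of $n$ consecutive times contains, for every $B\in\mathcal B$, a set $G$ of at least $np_B/C$ times with $X_t\in B$.*

*(ii) Assume (E2), with $N$ arbitrary. Let $W\ge1$, and consider at most $N$ measurable functions $\chi\ge0$ satisfying*
$$\mathbb E\big[(e^{\chi(X_t)/W}-1)\mathbb 1_B(X_t)\big]\le\kappa p_B/W\quad\text{for all }t,B.$$
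*If $n\ge CqW\log(TN)$, the conclusion of (i) holds. Moreover, $G$ can be chosen so that the average of $\chi(X_t)$ over $G$ is at most $16(1+\kappa)(1+2\kappa)$ for all these $\chi$ simultaneously.*

The misspecification of a direction $\theta$ is $e_T(\theta)=\max_t|\mu_t-m(t/T,\langle\theta,X_t\rangle)|$. It vanishes whenever the model holds with index $\theta$.

**Theorem 3.1.** *Suppose that Assumption 3.1 and (E1) hold, that $a_T\to0$, and that $Th^{1+1/\gamma}\to\infty$. Then, for every $\beta>0$,*
$$\sup_{\theta\in\Theta}\sup_{x\in S}\sup_{u\in[0,1]}\Big(|\hat m_\theta(u,x)-m(u,\langle\theta,x\rangle)|-e_T(\theta)\Big)_+=O_{\mathbb P}\big(a_T+h^{\beta\wedge1}\big).$$
*Clipping may be omitted if $\mathbb E|\varepsilon_t|^\zeta\le C$ and $Ta_T^\zeta\to0$.*

**Remark 3.1.** Condition (M4) of [1] forces a constant link when $\beta>1$, so its bias term is effectively $h^\beta$ with $\beta\le1$. Condition (R1) of [1] implies
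$$h^{-1}T^{1+(\gamma+1)/\zeta}a_T^{\gamma-1}\to0,$$
and hence all the bandwidth conditions above, including the one that removes the clipping. For $\phi(h)=h$, $\beta=1$ and $h=(\log T/T)^{1/4}$, (R1) requires $\gamma>6$ and $\zeta>4$. Theorem 3.1 requires $\gamma\ge1/3$ and a finite variance.

### 3.3. Uniform convergence rates with an unknown index

Let $\Gamma$ be an injective, positive, trace-class operator, which serves as a reference covariance. Put $(a,a')_\Gamma=\langle a,\Gamma a'\rangle$, with norm $|\cdot|_\Gamma$. From now on, unit vectors and nets refer to this norm. We normalize the indices by $|\theta|_\Gamma=1$ and take
$$S=\{\Gamma^{1/2}y:\|y\|\le1\},\qquad\text{so that}\qquad\sup_{x\in S}|\langle a,x\rangle|=|a|_\Gamma.$$
Let $E\supset\Theta$ be a linear subspace of dimension at least two.

**Assumption 3.2.** (Index and design assumptions)

(I1) For $\delta\le1$, the covering numbers of $\Theta$ satisfy $N(\delta)\le(C/\delta)^C$ (the case $\nu=0$) or $\log N(\delta)\le C\delta^{-\nu}$ (the case $\nu>0$).

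(I2) For unit $a,a'\in E$ with $|(a,a')_\Gamma|\le3/4$, the vector $V_t=(\langle a,X_t\rangle,\langle a',X_t\rangle)$ has a density between $c$ and $C$ on $[-8,8]^2$. For $t\neq t'$, the pair $(V_t,V_{t'})$ has a density at most $C$ on $[-8,8]^4$.

(I3) Let $a''\in E$ be any unit vector. If $\nu=0$, then (E1) holds and $\mathbb E|\langle a'',X_t\rangle|\le C$. If $\nu>0$, then (E2) holds and $\exp(\langle a'',X_t\rangle^2/C)$ has expectation at most $C$, both unconditionally and given $V_t=y\in[-8,8]^2$.

The density and moment conditions hold for every centered Gaussian array with $\operatorname{Cov}(X_t)\le C\Gamma$ and $\operatorname{Cov}(X_t\mid X_{t'})\ge c\Gamma$ for $t\ne t'$.

We construct the estimator in three stages.

*Candidates.* Let $\ell=\log T$, and let $\delta_*$ be the largest dyadic number not exceeding $T^{-4}$. For dyadic $\delta\ge\delta_*$, choose a symmetric $\delta$-net $\Theta_\delta$ of $\Theta\cup(-\Theta)$, contained in that set. If $\nu=0$, take $\Theta_\delta=\Theta_{\delta_*}$ for all $\delta$. We can arrange that $\log|\Theta_\delta|\le H(\delta)$, where $H(\delta)=C\log T$ for $\nu=0$ and $H(\delta)=C\delta^{-\nu}$ for $\nu>0$.

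Let $\hat\Theta$ consist of those $\theta\in\Theta_{\delta_*}$ which have, for every dyadic $\delta\ge\delta_*$, an approximant $\theta^\delta\in\Theta_\delta$ with
$$|\theta-\theta^\delta|_\Gamma\le\delta,\qquad\max_t|\langle\theta-\theta^\delta,X_t\rangle|\le\ell\delta.\tag{3.2}$$
For $\nu=0$ we take $\theta^\delta=\theta$. Let $\mathcal G_T\subset\mathcal G(\beta,L)$ be a finite $1/T$-net for the uniform norm on $[0,1]\times[-T^2,T^2]$. The candidates are the functions $f(u,x)=g(u,\langle\theta,x\rangle)$ with $g\in\mathcal G_T$ and $\theta\in\hat\Theta$. Write $\mathbf f=(f(t/T,X_t))_{t\le T}$.

*Tests.* A *level* is a number $r=h^\beta\ge T^{-1/2}$ with $h$ dyadic. A *test system* at level $r$ is a set $\Psi$ of nonzero vectors in $(T!)^{-2}\mathbb Z^T$ such that
$$\|\psi\|_1\le3\quad(\psi\in\Psi),\qquad\sum_{\psi\in\Psi}\exp(-r^2/\|\psi\|_\infty)\le1/T.\tag{3.3}$$
The lattice makes every search finite, so that all choices are measurable. With $C_0$ from Lemma B.2, put $C_*=C_0+3(L+1)$. Define
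$$\Delta(r,\Psi)=\max\big\{\|f-\tilde f\|_S:\ f,\tilde f\text{ candidates},\ |\psi\cdot(\mathbf f-\tilde{\mathbf f})|\le2C_*r\text{ for all }\psi\in\Psi\big\}.$$
Let $(\hat r,\hat\Psi)$ minimize $\Delta$, and call the minimum $\hat\Delta$. These objects depend on the data only through $\mathbf X$.

*Fit.* Let $\hat f$ be a candidate minimizing $\max_{\psi\in\hat\Psi}|\psi\cdot(Y^{(\hat r)}-\mathbf f)|$. Empty maxima are zero, and $\hat f=0$ if there is no candidate.

The procedure uses neither $\gamma$ nor the law of the design.

**Theorem 3.2.** *Suppose that Assumption 3.2 holds and $\beta>1/2$. Uniformly over $m\in\mathcal G(\beta,L)$, $\theta_0\in\Theta$ and the error laws allowed in (2.1),*
$$\mathbb P\big(\|\hat f-f_0\|_S\le\hat\Delta+(L+1)/T\big)\ge1-C/T\qquad\text{and}\qquad\hat\Delta=O_{\mathbb P}(\rho_T).$$
*In particular, $\|\hat f-f_0\|_S=O_{\mathbb P}(\rho_T)$ uniformly over this class.*

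### 3.4. Optimality of the rates

**Theorem 3.3.** *Let $\beta,\gamma>0$. Let $\Theta$ be nonempty, with $\log N(\delta)\asymp\delta^{-\nu}$ as $\delta\to0$ if $\nu>0$. There is a strictly stationary design, with marginal law $N(0,\Gamma)$, that satisfies (E2), (I2), (I3) and (M2) with $\phi(h)=h$, and has the following properties.*

*(i) With independent $N(0,\sigma^2)$ errors, and the infimum taken over all estimators,*
$$\liminf_{T\to\infty}\ \inf_{\tilde f}\ \sup_{m\in\mathcal G(\beta,L),\,\theta_0\in\Theta}\mathbb P\big(\|\tilde f-f_0\|_S\ge c\rho_T\big)>0.$$

*(ii) If $Th^{1+1/\gamma}$ is bounded along a subsequence, then along it the denominator of (3.1) vanishes at some interior time and some $x\in S$, $\theta\in\Theta$, with probability bounded away from zero.*

**Remark 3.2.** Suppose that $\Gamma$ has eigenvalues of order $j^{-a}$. In its eigenbasis, let $\Theta=\{|\theta|_\Gamma=1,\ \sum_jj^{2b}\theta_j^2\le R\}$ with $b\ge0$ and $R$ large. Then $\nu=2/(a+2b)$, and $T^{-1/(2+\nu)}$ is the usual prediction rate of the functional linear model. This term dominates the first term of (1.1) exactly when $\beta\ge1+2/\nu$. Below that threshold, not knowing the index costs as much as $\nu$ additional covariate dimensions.

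## 4. Concluding remarks

Theorems 3.2 and 3.3 identify (1.1) as the minimax uniform rate, and Theorem 3.2 also gives a confidence band of that width. For $\beta\le1/2$, our upper bound covers only a known index. We do not know whether (E1) can replace (E2) when $\nu>0$. The estimator $\hat f$ is an exhaustive search that uses $\beta,L,\sigma,\Theta$ and $\Gamma$, and we do not claim that it can be computed efficiently. Finally, as in [1, 13] and unlike [21], the errors are conditionally independent given the design.

## A. Appendix-A

### Proof of Proposition 3.1

Let $J=J(\gamma,c_0,K)$ be an integer fixed below. Put
$$M=\lfloor n/(4\cdot3^Jq)\rfloor,\qquad n_0=2qM,\qquad\pi_0=\frac1{4(1+\kappa)},\qquad y=T^{-(c_0\gamma\wedge1)/2}.$$
Call a time interval *good for $B$* if it contains a set $G$ of at least $\pi_0Mqp_B/8$ visits to $B$. In case (ii), we also require the stated bound on the averages over $G$. Enlarging an interval preserves goodness.

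For $\mathcal B'\subset\mathcal B$, let $Q_j(\mathcal B')$ be the largest probability, over intervals of length $3^jn_0$, that the interval fails to be good for some $B\in\mathcal B'$. If an interval fails, so do its first and last thirds. Hence
$$Q_{j+1}(\mathcal B')\le Q_j(\mathcal B')^2+An_0^{-\gamma}.\tag{A.1}$$

**Step (i): intervals of length $n_0$.** Take $M$ blocks of length $q$, separated by gaps of length $q$. The number $Z$ of visits to $B$ in a block satisfies $\mathbb EZ\ge qp_B\ge1$ and $\mathbb EZ^2\le(1+\kappa)(\mathbb EZ)^2$. Call the block *successful* if $Z\ge qp_B/2$. By the Paley-Zygmund inequality, this has probability at least $\pi_0$. By Chernoff's bound, $M$ independent blocks include at least $\pi_0M/2$ successful ones, except with probability $e^{-\pi_0M/8}$.

In case (i), apply Lemma B.1 to the success indicators. The absolute regularity coefficient between a binary variable and a $\sigma$-field is at most twice their strong mixing coefficient. By Markov's inequality, more than $\pi_0M/4$ couplings fail with probability at most $8Aq^{-\gamma}/\pi_0$. Therefore $Q_0(\{B\})\le y$.

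In case (ii), apply Lemma B.1 to the blocks themselves. For the $i$-th independent block, let $R_i$ be the average of $\chi$ over its first $\lceil qp_B/2\rceil$ visits to $B$, with $R_i=0$ if the block is unsuccessful. Jensen's inequality gives
$$\mathbb Ee^{R_i/W}-1\le\frac2{qp_B}\sum_{t\in\text{block}}\mathbb E\big[(e^{\chi(X_t)/W}-1)\mathbb 1_B(X_t)\big]\le\frac{2\kappa}W.$$
Thus $\mathbb P(\sum_iR_i>(1+2\kappa)M)\le e^{-M/W}$. Let $G$ collect these first visits from all blocks that are successful and correctly coupled. If there are at least $\pi_0M/4$ such blocks, the average of $\chi$ over $G$ is at most $4\sum_iR_i/(\pi_0M)$. One coupling serves all $B$ and $\chi$, so
$$Q_0(\mathcal B)\le Ne^{-\pi_0M/8}+N^2e^{-M/W}+4Aq^{-\gamma}/\pi_0\le y.$$

**Step (ii): from one set to all sets in case (i).** Let $d=\lfloor y^{-1/4}\rfloor$. We claim that $Q_j(\mathcal B')\le y$ whenever $|\mathcal B'|\le d^j$. Suppose this holds for $j$, and split a family of at most $d^{j+1}$ sets into $d$ subfamilies. Then (A.1) gives
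$$Q_{j+1}(\mathcal B')\le(dy)^2+An_0^{-\gamma}\le y.$$
Since $N\le T^K$, we obtain $Q_{j_0}(\mathcal B)\le y$ for a fixed $j_0$. In case (ii), this holds with $j_0=0$.

**Step (iii): conclusion.** By (A.1) and induction,
$$2Q_{j_0+i}(\mathcal B)\le\max\{(2y)^{2^i},\,4An_0^{-\gamma}\}.$$
Fix $i$ so that $(2y)^{2^i}\le T^{-\gamma}$, and put $J=j_0+i$. Then $Q_J(\mathcal B)\le Cn^{-\gamma}$. Every run of $n$ times contains one of the consecutive disjoint intervals of length $3^Jn_0\le n/2$. There are at most $CT/n$ of these, and a union bound completes the proof. $\square$

### Proof of Theorem 3.1

With probability tending to one, $\max_t\|X_t\|\le T^2$. Take a $T^{-8}$-net of $\Theta$ in $\|\cdot\|$. For each of its points $\theta_i$, take a $T^{-6}$-net of the bounded set $\langle\theta_i,S\rangle$. This gives polynomially many pairs $(\theta_i,x_i)\in\Theta\times S$ such that every $(\theta,x)$ has an $i$ with
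$$\max_t|d_\theta(x,X_t)-d_{\theta_i}(x_i,X_t)|\le CT^{-6}.$$

Apply Proposition 3.1(i) to the sets $\{d_{\theta_i}(x_i,\cdot)\le h/4\}$, with $p_B=c\phi(h)$, $n=\lfloor c'Th\rfloor$ and $q=\lceil p_B^{-1}\vee\sqrt n\rceil$. The bandwidth conditions give
$$q\ge T^{1/(2\gamma+2)},\qquad n/(q\log T)\to\infty,\qquad Tn^{-1-\gamma}\to0.$$
For small $c'$, every $u\in[0,1]$ has $n$ consecutive times at which the kernel $K_1$ exceeds a positive constant. Hence, with probability tending to one, the denominator of (3.1) is at least $cTh\phi(h)$ for all $(\theta,x,u)$.

On this event, the normalized weights $\psi$ of (3.1) satisfy $\|\psi\|_1=1$ and $\|\psi\|_\infty\le Ca_T^2/\log T$. Use Lemma B.2 with $r=a_T$ and a large constant $\lambda$. It gives $|\psi\cdot(Y^{(a_T)}-\mu)|\le Ca_T$ for all pairs $(\theta_i,x_i)$ and all $u$ in a $T^{-6}$-grid, with probability tending to one.

Passing to an arbitrary $(\theta,x,u)$ changes $\psi$ by $O(T^{-4})$ in $\|\cdot\|_1$. This is negligible, because $|Y_t^{(a_T)}-\mu_t|\lesssim\sqrt T$. Finally, the weights are nonnegative and local, so
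$$|\psi\cdot\mu-m(u,\langle\theta,x\rangle)|\le e_T(\theta)+Ch^{\beta\wedge1}.$$
Under the moment condition, the probability that any response is clipped is at most $CTa_T^\zeta$. $\square$

### Proof of Theorem 3.2

**Step (i): the error is controlled by $\hat\Delta$.** Let $\theta_*\in\Theta_{\delta_*}$ and $g_*\in\mathcal G_T$ be nearest to $\theta_0$ and $m$, and let $f_*$ be the corresponding function. By (I3), with probability at least $1-C/T$,
$$\max_t|\langle\theta_*,X_t\rangle|\le T^2,\qquad\max_t|\langle\theta_*-\theta_0,X_t\rangle|\le T^{-2},\qquad\theta_*\in\hat\Theta.$$
For the last property when $\nu>0$, take $\theta_*^\delta$ nearest to $\theta_*$. Then (3.2) fails with probability at most $CTe^{-\ell^2/C}$ for each $\delta$.

On this event, $f_*$ is a candidate, and both $\|f_*-f_0\|_S$ and $\|\mathbf f_*-\mu\|_\infty$ are at most $(L+1)/T$. By Lemma B.2 and (3.3), outside a further event of probability $2/T$,
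$$\max_{\psi\in\hat\Psi}|\psi\cdot(Y^{(\hat r)}-\mathbf f_*)|\le C_*\hat r.$$
The minimizer $\hat f$ obeys the same bound. Hence $\|\hat f-f_*\|_S\le\hat\Delta$, which proves the first assertion.

It remains to construct one good test system. Let $\Lambda$ be a large constant, let $h$ be the dyadic number in $[\Lambda\rho_T^{1/\beta},2\Lambda\rho_T^{1/\beta})$, and put $r=h^\beta$. Then $Th\ge\Lambda T^{1/(\gamma+1)}$, and
$$Th^{2\beta+2}\ge\Lambda\log T\quad(\nu=0),\qquad\min\{Th^{2\beta+2+\nu},\,Tr^{2+\nu}\}\ge\Lambda\quad(\nu>0).\tag{A.2}$$
Put $s=\eta h$, where $\eta\le1/8$ is dyadic. We choose $\eta$ first, then two large constants $\Lambda_1$ and $\Lambda_2$, and finally $\Lambda$.

**Step (ii): cells.** Let $\theta_1,\theta_2\in\Theta_\delta$, with $\omega_1=|\theta_2-\theta_1|_\Gamma\le3/2$. Put $a=(\theta_2-\theta_1)/\omega_1$. If $\omega_1=0$, let $a\in E$ be a fixed unit vector $\Gamma$-orthogonal to $\theta_1$. In both cases $|(\theta_1,a)_\Gamma|=\omega_1/2\le3/4$.

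A *cell* is a set of times of the form
$$\{t:\ t/T\in((j-1)s,js],\ \ |\langle\theta_1,X_t\rangle-z|\le s,\ \ |\langle a,X_t\rangle-w|\le\tau\},$$
where $1\le j\le1/s$, $z\in s\mathbb Z$, $w\in\tau\mathbb Z$ and $|z|,|w|\le7$. The cell *at* a point $(v,z,w)$ is obtained by taking $j$ with $v\in[(j-1)s,js]$ and rounding $z,w$ to their grids.

Let $\delta_1=s$, and let $\delta_2$ be the dyadic number in $(\eta(h\wedge r)/4,\eta(h\wedge r)/2]$. We use two families:

- $\mathcal C_1$: $\delta=s$, with $\tau\in[s/8,\eta]$ dyadic;
- $\mathcal C_2$: $\delta\in[\delta_2,s]$ dyadic, with $\tau=\eta$.

Apply Proposition 3.1 to the subsets of $\mathcal H$ that define each family $\mathcal C_i$, with $n=\lfloor Ts\rfloor$. By (I2), we may take $p_B=4cs\tau$, with $\kappa$ independent of $\eta$ and $\Lambda$. Take $q\asymp h^{-2}$ for $\mathcal C_1$ and $q\asymp h^{-1}$ for $\mathcal C_2$. Then $n/q\asymp Th^3$ and $n/q\asymp Th^2$, respectively.

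If $\nu=0$, part (i) applies, by (A.2) and $\beta>1/2$.

If $\nu>0$, we use part (ii) with $W=C\ell^{2\beta}$ and the functions
$$\chi(x)=\langle a'',x\rangle^2\,(|\langle a'',x\rangle|\wedge\ell)^{2\beta}.$$
Here $a''$ runs through the normalized differences of points of $\bigcup_{\delta\ge\delta_i/(2\ell)}\Theta_\delta$. The exponential condition follows from (I2), (I3) and $e^y-1\le ye^y$. Moreover, $W\log(TN)\lesssim\ell^{2\beta+\nu}\delta_i^{-\nu}$. On the other hand, (A.2) gives
$$Th^3\ge h^{1-2\beta}h^{-\nu},\qquad Th^2\ge r^{-2}h^{-\nu},\qquad Th^2\ge(h/r)^2r^{-\nu}.$$
Use the first bound for $\mathcal C_1$. For $\mathcal C_2$, use the second if $\beta\le1$ and the third if $\beta>1$. In each case $n/q$ exceeds $\delta_i^{-\nu}$ by a positive power of $T$, so part (ii) applies.

Consequently, outside an event of probability $C\Lambda^{-1-\gamma}$, every cell contains a set $G$ with $|G|\ge cTs^2\tau$. If $\nu>0$, all the $\chi$ have bounded averages over $G$. Fix one such $G$ for each cell of each family, and call it the *core* of the cell.

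Let $G$ be a core in $\mathcal C_i$. We claim that, for all $\theta,\tilde\theta\in\hat\Theta$ and all dyadic $\delta\ge\delta_i$,
$$\frac1{|G|}\sum_{t\in G}\Big|\frac{\langle\theta-\theta^\delta,X_t\rangle}\delta\Big|^{2\beta+2}\le C,\tag{A.3}$$
$$\frac1{|G|}\sum_{t\in G}\langle\tilde\theta-\theta,X_t\rangle^2\le C\big(|\tilde\theta-\theta|_\Gamma+\delta_i\big)^2\qquad\text{if }\nu>0,\tag{A.4}$$
with $C$ independent of $\eta$ and $\Lambda$.

For $\nu=0$, (A.3) is trivial. For $\nu>0$, let $\delta'$ be dyadic in $(\delta_i/(2\ell),\delta_i/\ell]$. By (3.2), replacing $\theta$ by $\theta^{\delta'}$ changes each $\langle\theta,X_t\rangle$ by at most $\delta_i$. With $a''$ the direction of $\theta^{\delta'}-\theta^\delta$, the ratio in (A.3) is therefore at most $\ell\wedge(1+2|\langle a'',X_t\rangle|)$ in modulus. This gives (A.3). The direction of $\tilde\theta^{\delta'}-\theta^{\delta'}$ gives (A.4), since $\langle a'',x\rangle^2\le1+\chi(x)$.

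**Step (iii): separating two candidates.** Let $f,\tilde f$ be candidates with parameters $(g,\theta)$ and $(\tilde g,\tilde\theta)$. Suppose that $|f-\tilde f|(u,x)>\Lambda_2r$ at some $(u,x)\in[0,1]\times S$. Put $\mathbf d=\mathbf f-\tilde{\mathbf f}$. We construct $\psi$ such that
$$|\psi\cdot\mathbf d|>2C_*r.\tag{A.5}$$

After reflecting $\tilde\theta$ and $\tilde g$ if necessary, $\omega=|\tilde\theta-\theta|_\Gamma\le\sqrt2$. Let $z_0=\langle\theta,x\rangle$, so that $|z_0|\le1$ and $|\langle\tilde\theta,x\rangle-z_0|\le\omega$. Let $I\subset[0,1]$ be a closed interval of length $h$ containing $u$. We use cells built from $\theta_1=\theta^\delta$ and $\theta_2=\tilde\theta^\delta$, with $\delta=s$ except in Case 4. Put
$$\xi_t=6+\big(|\langle\theta-\theta_1,X_t\rangle|+|\langle\tilde\theta-\theta_2,X_t\rangle|\big)/\delta.$$
By (A.3), the average of $\xi_t^{2\beta+2}$ over each core used below is bounded, independently of $\eta$. We may therefore fix $\eta$ so that, for $F,D,p$ as in Lemma B.3,
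$$\|p_t-p\|_\infty\le\eta\xi_t\ \text{ on }G\quad\Longrightarrow\quad\Big|\frac1{|G|}\sum_{t\in G}F(p_t)-F(p)\Big|\le C\eta^{\beta\wedge1}D\le\frac D6.\tag{A.6}$$
In each application of (A.6), time and index values are measured in units of $h$, and the remainder constant of Lemma B.3 is at most $Cr$.

*Case 1: $\omega\ge h$.* Here $\omega/2\le\omega_1\le\min(2\omega,3/2)$. Let $Z=[z_0-\omega,z_0+\omega]$ and $F(v,z,\tilde z)=g(v,z)-\tilde g(v,\tilde z)$. Let $D\ge\Lambda_2r$ be the maximum of $|F|$ on $I\times Z\times Z$, attained at $(v^*,z^*,\tilde z^*)$.

Let $\tau$ be dyadic in $(s/(4\omega_1),s/(2\omega_1)]$. Given $z,\tilde z\in Z$, round both to $s\mathbb Z$, and let $G(z,\tilde z)$ be the core of the cell of $\mathcal C_1$ at $(v^*,z,(\tilde z-z)/\omega_1)$. On this core, $\langle\theta_1,X_t\rangle$ and $\langle\theta_2,X_t\rangle$ lie within $3s$ of $z$ and $\tilde z$. By (A.6),
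$$|A_{G(z,\tilde z)}\cdot\mathbf d-F(v^*,z,\tilde z)|\le D/6.$$
Let $z_1,\dots,z_k$ be the points of $h\mathbb Z\cap Z$, so that $k\ge\omega/h$. Set
$$\psi=\frac1k\sum_{i=1}^k\big(A_{G(z^*,z_i)}+A_{G(z_i,\tilde z^*)}-A_{G(z_i,z_i)}\big).$$
The identity
$$F(v^*,z^*,z_i)+F(v^*,z_i,\tilde z^*)-F(v^*,z_i,z_i)=F(v^*,z^*,\tilde z^*)$$
gives $|\psi\cdot\mathbf d|\ge D/2$, and hence (A.5). Within each of the three sums the cores are disjoint, and each has at least $cTh^3/\omega$ elements. Thus $\|\psi\|_\infty\le C/(Th^2)$.

*Case 2: $\omega<h$ and $\beta\le1$.* Let $G$ be the core of the cell of $\mathcal C_2$ at $(u,z_0,0)$. On $G$, both $\langle\theta,X_t\rangle$ and $\langle\tilde\theta,X_t\rangle$ lie within $s\xi_t$ of $z_0$. Hence $|d_t-(f-\tilde f)(u,x)|\le Cr\xi_t^\beta$. For large $\Lambda_2$, the vector $\psi=A_G$ satisfies (A.5).

In the remaining two cases, $\omega<h$ and $\beta>1$. Let $\lambda\le L$ be the maximum of $|\partial_z\tilde g|$ on $R=I\times[z_0-h,z_0+h]$.

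*Case 3: $\lambda\omega\le\Lambda_1r$.* Let $D$ be the maximum of $|g-\tilde g|$ on $R$, attained at $p=(v^*,z^*)$. Evaluating at $(u,z_0)$ shows that $D\ge(\Lambda_2-\Lambda_1)r$. Let $G$ be the core of the cell of $\mathcal C_2$ at $(v^*,z^*,0)$. On $G$, the points
$$p_t=(t/T,\langle\theta,X_t\rangle),\qquad\tilde p_t=(t/T,\langle\tilde\theta,X_t\rangle)$$
lie within $s\xi_t$ of $p$. Apply Lemma B.3 to $\partial_z\tilde g$, with exponent $\beta-1$. It bounds this derivative by $C(\lambda+r/h)\xi_t^{\beta-1}$ on the segment from $p_t$ to $\tilde p_t$.

If $\nu=0$, then $|\langle\tilde\theta-\theta,X_t\rangle|\le\eta\omega$ on this cell, so the inequality in (A.4) holds here too. By the Cauchy-Schwarz inequality,
$$\frac1{|G|}\sum_{t\in G}|\tilde g(\tilde p_t)-\tilde g(p_t)|\le C(\lambda+r/h)(\omega+\delta_2)\le C(\Lambda_1+1)r.$$
Together with (A.6) for $F=g-\tilde g$, this yields
$$|A_G\cdot\mathbf d|\ge5D/6-C(\Lambda_1+1)r.$$
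For large $\Lambda_2$, the vector $\psi=A_G$ satisfies (A.5).

*Case 4: $\lambda\omega>\Lambda_1r$.* Taking $\Lambda_1\ge L$, we have $r<\omega<h$. Hence $b=(r/\omega)^{1/(\beta-1)}$ lies in $(h,1)$, and $\lambda>\Lambda_1b^{\beta-1}$.

Take a square of side $b$ in $[0,1]\times\mathbb R$ containing a point of $R$ at which $\lambda$ is attained. Let $(\bar v,\bar z)$ maximize $|\partial_z\tilde g|$ on this square. For large $\Lambda_1$, Lemma B.3 applies to $\partial_z\tilde g$ in units of $b$. It gives $\eta_0=\eta_0(\beta)\in(0,1/2]$ such that $\partial_z\tilde g$ has constant sign and modulus at least $\lambda/2$ within $\|\cdot\|_\infty$-distance $\eta_0b$ of $(\bar v,\bar z)$.

Choose $k\ge(\eta_0b/(4h))^2$ points $(v_i,z_i)$, pairwise at least $4h$ apart, with $v_i\in[0,1]$, $|v_i-\bar v|\le\eta_0b$ and $z_i\in[\bar z-\eta_0b,\bar z]$. Put
$$F(v,z,w)=g(v,z)-\tilde g(v,z+\omega w),$$
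where $w$ is not rescaled. Since $\omega<b$,
$$|F(v_i,z_i,\eta_0)-F(v_i,z_i,0)|\ge\eta_0\lambda\omega/2.$$
Let $I_i\subset[0,1]$ be a closed interval of length $h$ containing $v_i$. The maximum $D_i$ of $|F|$ on $I_i\times[z_i,z_i+h]\times[0,1]$ is then at least $\eta_0\Lambda_1r/4$. Let it be attained at $p^i=(v^i,z^i,w^i)$.

Take $\delta$ dyadic in $(\eta\omega/2,\eta\omega]\subset[\delta_2,s]$. Let $G_i$ be the core of the cell of $\mathcal C_2$ at $p^i$. These cores are disjoint. With $w_t=\langle\tilde\theta-\theta,X_t\rangle/\omega$, we have $d_t=F(t/T,\langle\theta,X_t\rangle,w_t)$. Since $|\omega_1-\omega|\le2\eta\omega$ and $|\langle a,X_t\rangle|\le2$ on $G_i$,
$$|\langle\theta,X_t\rangle-z^i|\le s\xi_t,\qquad|w_t-w^i|\le\eta\xi_t\qquad(t\in G_i).$$
By (A.6), $|A_{G_i}\cdot\mathbf d|\ge5D_i/6$. With suitable signs and large $\Lambda_1$, the vector $\psi=k^{-1}\sum_i\pm A_{G_i}$ satisfies (A.5). Moreover, $\|\psi\|_\infty\le C/(kTh^2)$.

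**Step (iv): the vectors form a test system.** Let $\Psi$ collect the vectors constructed for all pairs. They lie in the required lattice and satisfy $\|\psi\|_1\le3$.

Each vector from Cases 1–3 is determined by $(\theta_1,\theta_2)\in\Theta_s^2$ and a bounded number of grid parameters. There are thus at most $T^Ce^{2H(s)}$ of them. By (A.2), each satisfies
$$r^2/\|\psi\|_\infty\ge cTh^2r^2\ge c\Lambda\big(\log T+H(s)\big).$$

In Case 4, there are at most $T^2$ values of $(\delta,k)$, and at most $T^{Ck}e^{2H(\delta)}$ vectors for each value. These vectors satisfy
$$r^2/\|\psi\|_\infty\ge ckTh^2r^2\ge c\max\{\Lambda k\log T,\ Tb^2r^2\}.$$
If $\nu>0$, then $H(\delta)\le C\omega^{-\nu}$. A power of $b$ attains its minimum on $[h,1]$ at an endpoint, so
$$Tb^2r^2\omega^\nu=Tr^{2+\nu}b^{2-(\beta-1)\nu}\ge\min\{Th^{2\beta+2+\nu},\,Tr^{2+\nu}\}\ge\Lambda.$$
For every $\nu\ge0$, it follows that $r^2/\|\psi\|_\infty\ge c\Lambda(k\log T+H(\delta))$.

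The constants do not depend on $\Lambda$, so (3.3) holds when $\Lambda$ is large. By (A.5),
$$\hat\Delta\le\Delta(r,\Psi)\le\Lambda_2(2\Lambda)^\beta\rho_T$$
with probability at least $1-C\Lambda^{-1-\gamma}$. This event involves only the design, which gives the asserted uniformity. $\square$

### Proof of Theorem 3.3

**Step (i): the design.** Fix $\theta^\circ\in\Theta$. Take three independent i.i.d. sequences indexed by $\mathbb Z$: Gaussian elements $Z_j\sim N(0,\Gamma)$, uniform signs $s_j$, and integer lifetimes $L_j$ with $\mathbb P(L_j\ge k)=k^{-1-\gamma}$ for $k\ge1$. Define
$$J(t)=\min\{j\le t:j+L_j>t\},\qquad X_t=s_{J(t)}\operatorname{sign}(\langle\theta^\circ,Z_t\rangle)\,Z_t.$$
The minimum exists by the Borel-Cantelli lemma, and the process is strictly stationary.

Given the signs and lifetimes, the $X_t$ are independent, and each is Gaussian conditioned on a half-space. Hence the marginal law is $N(0,\Gamma)$, and the law of any pair is at most four times the product law. This gives the density, small-ball and moment conditions.

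The probability that some $j\le0$ has $j+L_j>k$ is at most $k^{-\gamma}/\gamma$. Outside this event, $(X_t)_{t\ge k}$ equals a fixed function of the variables with positive indices. Those variables are independent of $(X_t)_{t\le0}$. Thus $\beta_{\rm mix}(k)\le2k^{-\gamma}/\gamma$.

**Step (ii): gaps in the design.** Let $n=\lceil C'T^{1/(\gamma+1)}\rceil$ for any fixed $C'>0$. With probability bounded below, some $j\in[1,T/2]$ has $L_j\ge4n$. Condition on the first such $j$, which can only shorten the earlier lifetimes stochastically. With conditional probability at least $1-n^{-\gamma}/\gamma$, no $i<j$ has $i+L_i>j+n$. In that case $J(t)=j$ on $[j+n,j+4n)$. Independently, $s_j=-1$ with probability $1/2$.

Therefore, with probability at least $c(C')>0$, there are $3n$ consecutive times in $[1,T]$ at which $\langle\theta^\circ,X_t\rangle<0$. The point $x^\circ=\Gamma\theta^\circ/2\in S$ has $\langle\theta^\circ,x^\circ\rangle=1/2$. Taking $C'$ large and $u$ at the middle of this run proves part (ii).

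Let $\vartheta$ be a smooth function with values in $[0,1]$, supported in $(0,1)$, with $\vartheta(1/2)=1$. All links below belong to $\mathcal G(\beta,L)$ when the constant $c_1$ is small. Put $h=n/T$, and draw independent uniform signs $\iota_i$ in
$$m(u,z)=c_1h^\beta\sum_{1\le i\le1/h}\iota_i\,\vartheta(u/h-i+1)\,\vartheta(z),\qquad\theta_0=\theta^\circ.$$
The run above contains a full block $((i-1)n,in]$. Given such a design, the responses do not depend on $\iota_i$. Every estimator therefore errs by at least $c_1h^\beta$ at $((i-\frac12)h,x^\circ)$, with conditional probability at least $1/2$. This yields the term $T^{-\beta\gamma/(\gamma+1)}$.

**Step (iii): the remaining terms.** The law of the design does not depend on the regression function. The Kullback-Leibler divergence between the models $f$ and $\tilde f$ is thus
$$\frac1{2\sigma^2}\sum_t\mathbb E(f-\tilde f)^2(t/T,X_t).$$
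We apply Lemma B.4 three times, each time with $c_1$ small.

(a) Let $h=(\log T/T)^{1/(2\beta+2)}$. Take the zero function as reference, together with
$$c_1h^\beta\,\vartheta(u/h-i+1)\,\vartheta(\langle\theta^\circ,x\rangle/h),\qquad1\le i\le1/h.$$
These functions are $c_1h^\beta$-separated. Their divergences from zero are at most $Cc_1^2Th^{2\beta+2}=Cc_1^2\log T$. This yields the term $(\log T/T)^{\beta/(2\beta+2)}$.

(b) Let $\nu>0$ and $h=T^{-1/(2\beta+2+\nu)}$. Choose a maximal family $\theta_i\in\Theta$ with $|\theta_i\pm\theta_j|_\Gamma\ge h$ for $i\ne j$. It has at least $N(h)/2\ge\exp(ch^{-\nu})$ members. Take the zero function, together with
$$f_i(u,x)=c_1h^\beta\,\vartheta(u/h)\,\vartheta\big(\tfrac12+\langle\theta_i,x\rangle/h\big).$$
For $i\ne j$, let $a$ be the normalized component of $\theta_j$ that is $\Gamma$-orthogonal to $\theta_i$. The point $x=\Gamma a\in S$ satisfies
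$$\langle\theta_i,x\rangle=0,\qquad\langle\theta_j,x\rangle=\tfrac12|\theta_i-\theta_j|_\Gamma\,|\theta_i+\theta_j|_\Gamma\ge h/\sqrt2.$$
Thus the functions are $c_1h^\beta$-separated. Their divergences from zero are at most $Cc_1^2Th^{2\beta+2}=Cc_1^2h^{-\nu}$. This yields the term $T^{-\beta/(2\beta+2+\nu)}$.

(c) Let $\nu>0$ and $\delta=T^{-1/(2+\nu)}$. The set $\Theta$ contains $\exp(c\delta^{-\nu})$ points that are $\delta$-separated, and it is covered by $\exp(C(K\delta)^{-\nu})$ balls of radius $K\delta$. For a large fixed $K$, one ball contains $\exp(c\delta^{-\nu}/2)$ of these points $\theta_i$. The functions $c_1\sin\langle\theta_i,x\rangle$ are $c_1\cos(1)\delta$-separated on $S$. Their pairwise divergences are at most $Cc_1^2K^2T\delta^2=Cc_1^2K^2\delta^{-\nu}$. This yields the term $T^{-1/(2+\nu)}$.

The largest of the terms obtained is at least $\rho_T/3$, which proves part (i). $\square$

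## B. Appendix-B

**Lemma B.1.** (Berbee's coupling, applied successively; see [18, Chapter 5]) *Let $U_1,\dots,U_M$ take values in Polish spaces. On an enlarged probability space, there are independent $U_1^*,\dots,U_M^*$ with the same marginal laws such that $\mathbb P(U_i\ne U_i^*)$ is at most the absolute regularity coefficient between $\sigma(U_j:j<i)$ and $\sigma(U_i)$.*

**Lemma B.2.** *Let $C_0=3\sigma^2+\sqrt6\,\sigma+2(L+1)$. Let $r\in(0,1]$ and $\psi\ne0$ be functions of $\mathbf X$, with $\|\psi\|_1\le3$. For $\lambda\ge1$,*
$$\mathbb P\big(|\psi\cdot(Y^{(r)}-\mu)|>C_0\lambda r\mid\mathbf X\big)\le2\exp(-\lambda r^2/\|\psi\|_\infty).$$

*Proof.* Since $|Y_t^{(r)}-Y_t|\le r\varepsilon_t^2$, the conditional mean of $\psi\cdot(Y^{(r)}-\mu)$ is at most $3\sigma^2r$ in modulus. Given $\mathbf X$, the centered summands are independent. Their total variance is at most $V=3\sigma^2\|\psi\|_\infty$, and they are bounded by $B=2(L+1)\|\psi\|_\infty/r$. By Bernstein's inequality, their sum exceeds $\sqrt{2Vy}+By$ in modulus with probability at most $2e^{-y}$. Take $y=\lambda r^2/\|\psi\|_\infty$. $\square$

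**Lemma B.3.** *Let $\beta>0$, and let $F$ be defined on $U\subset\mathbb R^j$, $j\le3$. Suppose that each $p\in U$ has a polynomial $P_p$ of degree less than $\beta$ with $|F(p')-P_p(p')|\le M\|p'-p\|_\infty^\beta$ on $U$. Let $D\ge M$, and suppose that $|F|\le D$ on a unit cube $Q\subset U$. Then, for $p\in Q$ and $p'\in U$,*
$$|F(p')-F(p)|\le C_\beta D\big(\|p'-p\|_\infty^{\beta\wedge1}+\|p'-p\|_\infty^\beta\big).$$

*Proof.* We have $P_p(p)=F(p)$ and $|P_p|\le2D$ on $Q$. Norms on polynomials of bounded degree are equivalent, so the coefficients of $P_p$ about $p$ are at most $C_\beta D$ in modulus. Summing the nonconstant terms and adding the remainder gives the bound. $\square$

**Lemma B.4.** (From [20, Theorem 2.5]) *Let $M\ge2$, and let $f^0,\dots,f^M$ be pairwise at distance at least $2\delta$. Suppose that their data laws satisfy $\mathrm{KL}(P_i,P_0)\le(\log M)/10$ for all $i$. Then, for every estimator, there is an $i$ such that its distance from $f^i$ is at least $\delta$ with $P_i$-probability at least $1/10$.*
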